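# How Long Must the Evolving Stage Be? Minimax Model Reuse under the KOM Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature evolvable learning, old and new features are seen together only during a short evolving stage. Xing et al. (2025) proposed the Kernel Ortho-Mapping (KOM) discrepancy to measure how the two feature spaces are related. We determine how long the evolving stage must be for a given discrepancy, when the stream is i.i.d., the old model is reused without new labels, and the previous, current and evolving stages have nonincreasing lengths.

Assume an $L^8$–$L^2$ moment condition on the old features, and let the new features be arbitrary within discrepancy $\varepsilon$. For every spectrum of the old features and every $\varepsilon$ up to their root mean square norm, we find the minimax error of recovering the old features from the new ones. The result is sharp up to constant factors in the error and in the length of the evolving stage. One convex program attains it without knowing the spectrum or $\varepsilon$, and needs one pass when the features are finite-dimensional. Up to logarithmic factors, the same result holds over kernels whose eigenfunctions are only individually sub-Gaussian.

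## 1. Introduction

A model deployed on a data stream may outlive the features on which it was trained, because sensors are replaced and embeddings are upgraded. Feature evolvable learning (Hou et al., 2017) describes this with three stages. A long previous stage has only old features, a short evolving stage has both kinds, and a long current stage has only new features.

Xing et al. (2025) asked how the relationship between the two feature spaces should be measured and used. Their KOM discrepancy is the root mean square distance between the two feature maps after the best rotation. Their method reuses the old model through a rotation fitted on the evolving stage. Their regret bound improves as the discrepancy falls and the evolving stage grows.

This leaves open the premise of the setting, namely that a *short* evolving stage can be enough. With $m$ paired instances, a rotation is observed on at most $m$ directions. Everything else must be inferred from the two unpaired stages, and a small discrepancy can corrupt that inference.

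Let the old features have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let the discrepancy be at most $\varepsilon$, and let each unpaired stage have $N\ge m$ instances. Under a moment condition on the old features, and for $\varepsilon^2\le\sum_j\lambda_j$, we show that the minimax error has order

$$
\inf_{0<\tau\le1}\Big\{\frac{\varepsilon^2}{\tau^2}+\sum_{j>b:\,g_j<\tau}\lambda_j\Big\}+\sum_{j>b}\lambda_j\min\Big\{1,\frac{b}{Ng_j^2}\Big\}+e^{-b}\sum_j\lambda_j ,
\qquad g_j=1-\frac{\lambda_j}{\lambda_{j-b}} .
$$

Here $b$ is a constant multiple of $m$, with different constants in the upper and lower bounds. So an evolving stage of length $m$ replaces gaps between adjacent eigenvalues by gaps between eigenvalues about $m$ places apart. The discrepancy is amplified by the inverse of these gaps.

Our contributions are the following.

- We prove the lower bound for every spectrum and every learning rule (Theorem 3.2).
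- We attain it by a convex program, under an $L^8$–$L^2$ condition on the old features (Theorem 4.1(A)). This needs no Gaussianity, independence of coordinates or regularity of the spectrum. The new features are restricted only by the discrepancy.
- We extend the upper bound, with logarithmic losses, to kernels with individually sub-Gaussian eigenfunctions (Theorem 4.1(B)). The Laplacian kernel on an interval with uniform inputs is an example.
- We evaluate the rate in examples (Section 5). For $d$ evenly spaced, comparable eigenvalues with sum one, the discrepancy contributes $\min\{1,(\varepsilon d/m)^2\}$ when $m\le d/12$. In the worst case, the evolving stage must therefore cover a fraction of order $\varepsilon$ of the dimension, however long the other stages are.

Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 gives examples, and Section 6 concludes. The proofs of the two theorems are in the appendices.

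## 2. Preliminaries

**Feature evolvable learning.** Fix the feature maps of the two kernels, and write $x$ and $z$ for the old and new feature vectors of an instance. After padding with zeros, both lie in one space $\mathbb H$, equal to $\mathbb R^d$ or $\ell_2$. Pairs $(x,z)$ are drawn i.i.d. from a distribution $\mathcal D$. The learner observes:

- Previous stage: $x$ alone, for $T_1$ instances;
- Evolving stage: $(x,z)$, for $m=T_e\ge1$ instances;
- Current stage: $z$ alone, for $N=T_2$ instances.

**The KOM discrepancy** is $\mathcal E(\mathcal D)=\min_U(\mathbb E\|Ux-z\|^2)^{1/2}$, where $U$ ranges over orthogonal operators (Xing et al., 2025). By $\mathcal E(\mathcal D)\le\varepsilon$ we mean that $\mathbb E\|Ux-z\|^2\le\varepsilon^2$ for some such $U$. The residual $z-Ux$ may depend on $x$ in any way.

**Model reuse.** A rule $\hat x$ uses the three stages to predict the old features of a fresh instance $(x_0,z_0)$ from its new features. Its error is

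$$\operatorname{err}(\hat x)=\mathbb E\|\hat x(z_0)-x_0\|^2 .$$

An old model $w$ is reused as $\langle w,\hat x(z)\rangle$. If $\|w\|\le R$, this increases its expected hinge loss by at most $R\sqrt{\operatorname{err}(\hat x)}$.

Conversely, let $w$ have i.i.d. standard normal coordinates, and let $\phi_w$ be any predictor of $\langle w,x_0\rangle$, built with knowledge of $w$. Put $\hat x_j=\mathbb E_w[w_j\phi_w]$. Bessel's inequality gives $\operatorname{err}(\hat x)\le\mathbb E(\phi_w-\langle w,x_0\rangle)^2$. Our lower bound therefore also applies to reusing one random model.

**Conditions on the old features.** Let $\Sigma=\mathbb E\,xx^\top$, with $0<\operatorname{Tr}\Sigma<\infty$. Denote its eigenvectors by $u_j$ and its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. The normalized eigenfunctions are $\psi_j=\langle u_j,x\rangle/\sqrt{\lambda_j}$, with $\psi_j=0$ if $\lambda_j=0$. Fix $\kappa\ge3$. We use one of two conditions.

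- **Condition A.** $\|\langle a,x\rangle\|_{L^8}\le\kappa\|\langle a,x\rangle\|_{L^2}$ for all $a\in\mathbb H$.
- **Condition B.** $\|\psi_j\|_{L^q}\le\kappa\sqrt q$ for all $j$ and all $q\ge2$.

By hypercontractivity, Condition A holds for polynomial kernels on Gaussian inputs, with $\kappa$ depending only on the degree. Condition B holds whenever the eigenfunctions are uniformly bounded.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and nuclear norms, and $\mathbf I$ for the identity. Constants $c,C>0$ depend only on $\kappa$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

## 3. On the Limits of Model Reuse

**Definition 3.1.** For an integer $b\ge1$, the *$b$-step gaps* are $g_j=1-\lambda_j/\lambda_{j-b}$, for $j>b$ with $\lambda_j>0$. With sums over these $j$, define

$$
\Phi_b=\sum_{j>b}\lambda_j\min\Big\{1,\frac b{Ng_j^2}\Big\},\qquad
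\Psi_b=\inf_{0<\tau\le1}\Big\{\frac{\varepsilon^2}{\tau^2}+\sum_{j>b:\,g_j<\tau}\lambda_j\Big\},
$$

where $b/0=\infty$.

The term $\Phi_b$ is the cost of having finitely many unpaired instances. The term $\Psi_b$ is the cost of the discrepancy, and it does not decrease with $N$.

**Theorem 3.2.** *Fix a spectrum, integers $m\ge1$ and $N,T_1\ge0$, and $\varepsilon^2\le\operatorname{Tr}\Sigma$. For every rule $\hat x$,*

$$\sup_{\mathcal D}\operatorname{err}(\hat x)\ge c\big(\Psi_{6m}+\Phi_{6m}+2^{-m}\operatorname{Tr}\Sigma\big),$$

*where $c>0$ is absolute. The supremum is over distributions that have this spectrum, satisfy both Conditions A and B, and have $\mathcal E(\mathcal D)\le\varepsilon$.*

Appendix A gives the proof. For $\Psi$, we rotate whitened coordinates inside blocks of $6m$ nearby eigenvalues. This changes neither marginal and costs little discrepancy. For $\Phi$, we integrate by parts along rotations that fix the paired instances. This adapts the group-invariance approach that Wahl (2020) used for principal component analysis.

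The case $N=0$ covers rules that do not use the unpaired new instances. Their worst-case error is at least $c\sum_{j>6m}\lambda_j$, even when $\varepsilon=0$. With the feature maps held fixed, this includes the least-squares map of Hou et al. (2017) and the rotation in Eqn. (11) of Xing et al. (2025).

A matching upper bound needs some condition beyond boundedness. Let $\operatorname{Tr}\Sigma=1$, let $x=\pm u_j$ with probability $\lambda_j/2$ each, and let $z=Ux$ for a diagonal matrix $U$ of random signs. Unpaired instances reveal nothing about $U$, so the error is at least $\sum_j\lambda_j(1-\lambda_j)^m$ for every $N$.

**Relation to previous studies of alignment**

The KOM discrepancy is a Procrustes shape distance. Pospisil et al. (2024) study how to estimate its value, and Maystre et al. (2025) bound it through Gram matrices. Kwon & Ham (2026) analyze transfer between feature sets when pairs are abundant. Roschmann et al. (2026) align embeddings from few pairs by optimal transport, and Syrota et al. (2026) prove identifiability and consistency results without pairs.

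The closest method is that of Amir et al. (2022), who add a covariance-matching penalty to the Procrustes objective in order to use unpaired data. Nearly diagonal maps between two eigenbases, fitted from a few landmarks, go back to functional maps (Ovsjanikov et al., 2012). In graph matching, Aflalo et al. (2015) use seeds to resolve spectral degeneracies, and Fan et al. (2020) compare eigenvectors with nearby eigenvalues through resolvents. Our algorithm builds on these ideas. To our knowledge, these works do not give minimax rates in terms of the discrepancy and the sample sizes.

## 4. The BROM Approach

Individual sample eigenvectors may be badly estimated, so we do not match them one to one. Each old eigenvector is instead fitted from about $b$ new eigenvectors with nearby eigenvalues. We call the result the *Banded Relaxed Ortho-Mapping* (BROM).

---

**Algorithm 1** The BROM method

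**Input:** the three stages and an integer $b\ge1$

1. Accumulate the sample second-moment operators $X$ of the previous stage and $Y$ of the current stage. On the evolving stage, accumulate $\sum_tz_tz_t^\top$ and $\sum_tx_tz_t^\top$.
2. Compute orthonormal eigenvectors $\hat u_i$ of $X$ and $\hat v_l$ of $Y$ for the positive eigenvalues.
3. Sort all these eigenvalues into one list, breaking ties arbitrarily. Write $i\sim l$ if the eigenvalues of $\hat u_i$ and $\hat v_l$ are at most $12b$ positions apart.
4. Let $\hat T$ minimize $\sum_{t=1}^m\|Tz_t-x_t\|^2$ over
$$\mathcal T=\Big\{T=\sum_{i\sim l}a_{il}\hat u_i\hat v_l^\top:\ \|T\|\le5\Big\}.$$

**Output:** the rule $\hat x(z)=\hat Tz$; an old model $w$ becomes $\hat T^\top w$

---

Step 4 is a finite-dimensional convex program. For $d$-dimensional features, the method reads each instance once and stores $O(d^2)$ numbers. For infinite-dimensional features it can be computed from Gram matrices, but it then stores the instances.

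**Theoretical guarantee**

**Theorem 4.1.** *There are $c,C>0$, depending only on $\kappa$, such that the following holds for Algorithm 1 whenever $T_1\ge N\ge m$ and $\mathcal E(\mathcal D)\le\varepsilon$.*

*(A) Under Condition A, if $1\le b\le cm$, then*

$$\operatorname{err}(\hat x)\le C\big(\Psi_b+\Phi_b+e^{-b}\operatorname{Tr}\Sigma\big).$$

*(B) Under Condition B, if $L\ge\ln(eN)$ and $1\le b\le cm/L^4$, then*

$$\operatorname{err}(\hat x)\le C\ln^2(eN)\big(\Psi_b+\Phi_b+e^{-L}\operatorname{Tr}\Sigma\big).$$

With $b=\lfloor cm\rfloor$, part (A) matches Theorem 3.2 up to constant factors in the error and in $m$. This choice uses neither the spectrum nor $\varepsilon$. If $m<1/c$, the zero rule already matches the lower bound.

The proof is in Appendices B and C. Its main task is to show that sample eigenvectors put little weight on population eigenvectors with distant eigenvalues. Anisotropic local laws give information of this kind in regular spectral domains (Knowles & Yin, 2017; Fan et al., 2026). Cheng & Montanari (2024) give dimension-free resolvent bounds for ridge regression. We need an estimate inside an arbitrary spectrum, without concentration of quadratic forms.

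We bound the resolvent error by the Cauchy transform of the random measure $\sum_j\lambda_j\psi_j^2\delta_{\lambda_j}$. A Calderón–Zygmund inequality then sums this bound over the spectrum and yields $\Phi_b$ with no logarithmic loss.

## 5. Case Studies

**Corollary 5.1.** *Let $C\ln(eN)\le m\le N\le T_1$ and $\varepsilon\le1$. Consider the minimax error over distributions that have the given spectrum, satisfy Condition A, and have $\mathcal E(\mathcal D)\le\varepsilon$.*

*(i) If $\lambda_j\propto2d-j$ for $j\le d$, $\operatorname{Tr}\Sigma=1$ and $m\le d/12$, it has order*

$$\min\Big\{1,\ \Big(\frac{\varepsilon d}m\Big)^2+\frac{d^2}{mN}\Big\}.$$

*(ii) If $\lambda_j=j^{-\alpha}$ with $1<\alpha<3$, it has order*

$$\varepsilon^2+\Big(\frac\varepsilon m\Big)^{\frac{2(\alpha-1)}{\alpha+1}}+(mN)^{-\frac{\alpha-1}2},$$

*with constants that also depend on $\alpha$.*

*Proof.* Apply Theorems 3.2 and 4.1(A) with $b\asymp m$. The exponential term is $O(N^{-2})$ and is dominated by the others.

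In (i), $b/(2d)\le g_j\le b/d$ and $\sum_{j>b}\lambda_j\asymp1$. Hence $\Psi_b\asymp\min\{1,(\varepsilon d/b)^2\}$ and $\Phi_b\asymp\min\{1,d^2/(bN)\}$.

In (ii), $b/j\le g_j\le\alpha b/j$. Splitting the sum at $j=\sqrt{bN}$ gives $\Phi_b\asymp(bN)^{-(\alpha-1)/2}$. Also $\Psi_b\asymp\inf_{\tau\le1}\{\varepsilon^2/\tau^2+(\tau/b)^{\alpha-1}\}$, which gives the first two terms. ∎

For comparison, rules that use only the evolving stage have worst-case error of constant order in (i), and of order at least $m^{1-\alpha}$ in (ii).

**The Laplacian kernel.** Let the old kernel be $e^{-|s-t|}$ with uniform inputs on $[0,1]$. Its eigenfunctions solve $\psi''=-w^2\psi$ with $\psi'(0)=\psi(0)$ and $\psi'(1)=-\psi(1)$. They are sinusoids bounded by $\sqrt2$, and $\lambda_j=2/(1+w_j^2)$ with $(j-1)\pi<w_j<j\pi$. Thus $g_j\ge cb/j$ for $b\ge2$.

Suppose $C\ln^4(eN)\le m\le N\le T_1$. For any new features within discrepancy $\varepsilon$, Theorem 4.1(B) gives

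$$\operatorname{err}(\hat x)\le\operatorname{polylog}(N)\,\big(\varepsilon^2+(\varepsilon/m)^{2/3}+(mN)^{-1/2}\big).$$

## 6. Conclusion

Under Condition A and $T_1\ge T_2\ge T_e$, the minimax error of label-free model reuse is determined by the KOM discrepancy, the stage lengths and the old spectrum. The evolving stage enters as the number of steps over which eigengaps are measured.

Three limits remain. The lower bound is a worst case over distributions with a given spectrum, so a particular kernel may be easier. The bounds under Condition B differ by logarithmic factors. We have also not treated labels that arrive after the previous stage.

## A. Proof of Theorem 3.2

It suffices to obtain each of the three terms separately. Put $b=6m$ and work in the eigenbasis of $\Sigma$. In each construction the law of $x$ is fixed, so the previous stage is independent of everything else and we may condition on it. Gaussian features satisfy both conditions with $\kappa=3$.

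For $j>b$ with $\lambda_j>0$, let

$$E_j=\{j-6m+1,\dots,j-3m\},\qquad F_j=\{j-3m+1,\dots,j\}.$$

### A.1. The term $\Phi_b$

Fix a finite $d'$ with $\lambda_{d'}>0$. Let $x\sim\mathcal N(0,\Sigma)$ and $z=Ux$, where $U$ is Haar orthogonal on the first $d'$ coordinates and the identity elsewhere. Conditioning on the other coordinates, we may work in $\mathbb R^{d'}$.

Let $x_1,\dots,x_m$ be the paired old features. Let $x'_0=x_0$, and let $x'_1,\dots,x'_N$ be the unobserved old features of the current stage. Average the rule's prediction over $U$ with all these vectors fixed, and call the result $\phi$. By Jensen's inequality, the Bayes error is at least $\mathbb E\|\phi-x_0\|^2$, which we may assume finite.

Condition on $x_1,\dots,x_m$. By invariance of Haar measure, $\phi$ is unchanged when $x'_0,\dots,x'_N$ are all multiplied by an orthogonal matrix that fixes $x_1,\dots,x_m$.

Fix $b<j\le d'$. Choose the following vectors, all orthogonal to $x_1,\dots,x_m$:

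- a unit vector $a$ supported on $F_j$;
- vectors $v_1,\dots,v_{2m}$ supported on $E_j$, such that the $\xi_l=\langle v_l,x_0\rangle$ are independent standard normals.

Put $J_l=av_l^\top-v_la^\top$ and $e=\langle a,x_0-\phi\rangle$. Rotate all $x'_s$ by $\exp(\theta J_l)$, and differentiate the expectation of $e\xi_l$ at $\theta=0$, once directly and once through the Gaussian density. The second computation is valid because the likelihood ratio is differentiable in $L^4$. Since $\phi$ is invariant,

$$\mathbb E\big[\xi_l^2-e\|v_l\|^2\langle a,x_0\rangle\big]=\mathbb E[e\,\xi_lS_l],\qquad S_l=\sum_{s=0}^Nx_s'^\top\Sigma^{-1}J_lx'_s .$$

Summing over $l$ gives $2m=\mathbb E[eW]$, where $W=\sum_l\big(\xi_lS_l+\|v_l\|^2\langle a,x_0\rangle\big)$.

As $J_l$ is skew, we may replace $\Sigma^{-1}$ in $S_l$ by $M=\Sigma^{-1}-\mathbf I/\lambda_{j-b}$. For $i\in E_j\cup F_j$ we have $0\le M_{ii}\le g_j/\lambda_i$. Each summand of $S_l$ has the form

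$$\langle Ma,x\rangle\langle v_l,x\rangle-\langle Mv_l,x\rangle\langle a,x\rangle .$$

Put $\lambda_*=\lambda_{j-3m}\ge\lambda_j$. The four factors have variances at most $g_j^2/\lambda_j$, $1$, $g_j^2/\lambda_*^2$ and $\lambda_*$, and each product has independent factors. So each summand is centered and has $L^4$ norm at most $Cg_j/\sqrt{\lambda_j}$. Also $\|v_l\|^2\le1/\lambda_*$.

The summands with $s\ge1$ are independent of the orthonormal variables $\xi_l$. Their contribution to $W$ therefore has second moment at most $CmNg_j^2/\lambda_j$. The rest of $W$ has $L^2$ norm at most $Cm/\sqrt{\lambda_j}$, by the triangle inequality. Hence

$$\mathbb Ee^2\ge\frac{4m^2}{\mathbb EW^2}\ge c\lambda_j\min\Big\{1,\frac b{Ng_j^2}\Big\}.$$

Sum over $2m$ orthonormal choices of $a$, and then over $j$. Each coordinate lies in at most $3m$ of the sets $F_j$. Taking the supremum over $d'$ gives the bound $c\Phi_b$.

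### A.2. The term $\Psi_b$

If $\varepsilon=0$, then $\Psi_b=\sum_{g_j=0}\lambda_j\le\Phi_b$. Assume $\varepsilon>0$.

First let $z=x\cos\theta+x'\sin\theta$, where $x,x'$ are independent $\mathcal N(0,\Sigma)$ vectors, $\theta$ is acute and $\sin^2\theta=\varepsilon^2/(2\operatorname{Tr}\Sigma)$. Then $\mathbb E\|x-z\|^2\le\varepsilon^2$, and even $\mathbb E[x\mid z]$ has error $\varepsilon^2/2$. This settles the case $\Psi_b\le8\varepsilon^2$.

Otherwise, put $\tau=\varepsilon\sqrt{2/\Psi_b}<1/2$. By Definition 3.1, $\sum_{g_j<\tau}\lambda_j\ge\Psi_b/2$. So there is a finite set $\mathcal J$ of such indices, all congruent modulo $b$, with

$$M:=b\sum_{j\in\mathcal J}\lambda_j\ge\Psi_b/3 .$$

The blocks $E_j\cup F_j$, $j\in\mathcal J$, are disjoint. Let $V$ be the identity outside them, and on block $j$ let

$$V=\begin{pmatrix}\cos\theta\,\mathbf I&-\sin\theta\,W_j^\top\\ \sin\theta\,W_j&\cos\theta\,\mathbf I\end{pmatrix},\qquad\sin^2\theta=\frac{\Psi_b}{4M},$$

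with independent Haar orthogonal $3m\times3m$ matrices $W_j$. For a standard normal sequence $\zeta$, set $z=\Sigma^{1/2}\zeta$ and $x=\Sigma^{1/2}V\zeta$. Both marginals are $\mathcal N(0,\Sigma)$.

Within block $j$ we have $(\sqrt{\lambda_i}-\sqrt{\lambda_k})^2\le\lambda_{j-b}g_j^2\le2\lambda_j\tau^2$. Therefore

$$\mathbb E\|V^\top x-z\|^2=\sum_{i,k}V_{ik}^2\big(\sqrt{\lambda_i}-\sqrt{\lambda_k}\big)^2\le2M\tau^2\sin^2\theta=\varepsilon^2 .$$

The data depend on $W_j$ only through $W_j\zeta_{t,E_j}$ and $W_j^\top\zeta_{t,F_j}$ for $t\le m$. Let $\Pi_j$ project onto the span of the $\zeta_{t,E_j}$ and the $W_j^\top\zeta_{t,F_j}$. Its rank is at most $2m$.

Given the data, $W_j\Pi_j$ is known, and $W_j$ is a uniformly random isometry between the two remaining orthogonal complements. So $W_j(\mathbf I-\Pi_j)$ has conditional mean zero. The Bayes error on $F_j$ is thus at least

$$\lambda_j\sin^2\theta\;\mathbb E\|(\mathbf I-\Pi_j)\zeta_{0,E_j}\|^2\ge m\lambda_j\sin^2\theta .$$

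The sum over $\mathcal J$ is $\Psi_b/24$.

### A.3. The exponential term

Let $x$ be $0$ or an $\mathcal N(0,2\Sigma)$ vector, each with probability $1/2$. Both conditions hold with $\kappa=3$. Let $z=\pm x$, with one random sign for the whole stream. With probability $2^{-m}$ all pairs vanish, and the sign is then independent of the data. The Bayes error is at least $2^{-m}\operatorname{Tr}\Sigma$. ∎

## B. Analysis of Sample Resolvents

We use four known results.

**(F1)** (Araki & Yamagami, 1981.) Hilbert–Schmidt operators satisfy $\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\|A-B\|_F$.

**(F2)** (Burkholder, 1966.) Martingale differences satisfy $\|\sum_tM_t\|_{L^4}^2\le C\sum_t\|M_t\|_{L^4}^2$.

**(F3)** (Hsu et al., 2012.) Let $Z_1,\dots,Z_n$ be i.i.d., centered and symmetric, with $Z_t\preceq\mathbf I$, $\|\mathbb EZ_t^2\|\le R$ and $\operatorname{Tr}\mathbb EZ_t^2\le RD$, where $R,D\ge1$. Then $n^{-1}\sum_tZ_t\preceq\mathbf I/4$ except with probability $CDe^{-cn/R}$. The bound passes to operators by finite-dimensional compression.

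**(F4)** (Benedek et al., 1962; Rubio de Francia et al., 1986.) Let $\sigma=\sum_ka_k\sigma_k$, where the $\sigma_k$ are finite positive measures on $\mathbb R$ and the $a_k$ are random variables in $L^4$. Put

$$\mathcal C\sigma(\mu)=\sup_{y>0}\Big\|\int\frac{\sigma(ds)}{s-\mu-iy}\Big\|_{L^4}.$$

Then $\{\mathcal C\sigma>h\}$ has Lebesgue measure at most $Ch^{-1}\sum_k\|a_k\|_{L^4}\sigma_k(\mathbb R)$. If $\sigma$ has density $f$, then $\int(\mathcal C\sigma)^4\le C\int\|f\|_{L^4}^4$.

The second bound in (F4) follows from the scalar maximal inequality and Fubini's theorem. The first is the vector-valued Calderón–Zygmund theorem for the kernel $((s-iy)^{-1})_{y>0}$, extended from densities to measures by mollification.

**Lemma B.1.** *Let $w=Bx$, where $B$ is bounded and diagonal in the basis $(u_j)$. Suppose $M=\mathbb Eww^\top\preceq\mathbf I$ and $\operatorname{Tr}M\le D$, with $D\ge1$. Let $\hat M$ be its empirical version from $n$ instances. Then $M\preceq C\hat M+\mathbf I/2$ except with probability*

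- *$e^{-cn}$ under Condition A, provided $D\le cn$;*
- *$CD\exp(-cn/(D\ln(eD)))$ under Condition B.*

*Proof.* Under Condition A we use the small-ball method (Mendelson, 2015). It suffices to bound $a^\top\hat Ma$ below on $\{a:a^\top Ma=1,\ \|a\|^2\le2\}$. Put $f_a=\min\{|\langle a,w\rangle|,1\}$. The Paley–Zygmund inequality gives $\mathbb Ef_a\ge2c'$ for some $c'=c'(\kappa)>0$.

Write $\hat{\mathbb E}$ for the empirical mean. Symmetrization and contraction give $\mathbb E\sup_a(\mathbb Ef_a-\hat{\mathbb E}f_a)\le C\sqrt{D/n}$. By McDiarmid's inequality, $\inf_a\hat{\mathbb E}f_a\ge c'$ except with probability $e^{-cn}$. On this event $a^\top\hat Ma\ge c'^2$.

Under Condition B, the $L^q$ norm of $\|w\|^2$ is at most $2\kappa^2qD$. So $\mathbb E[\|w\|^2;\ \|w\|^2>R]\le1/4$ for $R=CD\ln(eD)$. Put $w'=w\,\mathbb 1\{\|w\|^2\le R\}$. Apply (F3) to $Z_t=\mathbb Ew'w'^\top-w'_tw_t'^\top$, for which $\mathbb EZ_t^2\preceq RM$. ∎

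Let $\hat\Sigma$ be the sample second-moment operator of $n$ copies of $x$, and put $\operatorname{df}(\mu)=\sum_j\lambda_j/(\lambda_j+\mu)$. Apply Lemma B.1 with $B=(\Sigma+\mu)^{-1/2}$ and $D\ge\operatorname{df}(\mu)$. With the stated probability, we obtain

$$\Sigma+\mu\preceq C(\hat\Sigma+\mu).\tag{1}$$

If (1) holds for $\mu$, it holds for all larger values.

**Lemma B.2.** *Let $0<\eta\le\mu$ and $H\ge\mu/\eta$. Suppose that*

$$\|x^\top(\Sigma-\mu-iy)^{-1}x\|_{L^4}\le H\quad\text{for all }y\in[\eta,\mu].$$

*Then $\operatorname{df}(\mu)\le6H$. Moreover, put $\omega=\mu+i\eta$ and*

$$\mathcal R=\eta^2\big\|(\Sigma+\mu)^{1/2}\big((\hat\Sigma-\omega)^{-1}-(\Sigma-\omega)^{-1}\big)\big\|_F^2 .$$

*(A) Under Condition A there is $c_1=c_1(\kappa)>0$ such that $\mathbb E\mathcal R\le C\mu H^2/n$ whenever $H\mu/\eta\le c_1n$ and $\operatorname{Tr}\Sigma\le e^{c_1n}\mu$.*

*(B) Under Condition B, $\mathbb E[\mathcal R;\ (1)\text{ holds}]\le C\mu H^2\ln^2(e\mu/\eta)/n$.*

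*Proof.* We first let $\omega=\mu+iy$ vary over $y\in[\eta,\mu]$. Write $\gamma=y/\mu$, $S=\Sigma+\mu$, $Q=(\Sigma-\omega)^{-1}$ and $G=(\hat\Sigma-\omega)^{-1}$. For $\lambda\ge0$ we have $\lambda+\mu\le3|\lambda-\omega|/\gamma$. Hence $\|\Sigma Q\|\le3/\gamma$ and $\|S^{1/2}Q\|\le\sqrt{3\mu}/y$.

Let $Z\succeq0$, $R=(Z-\omega)^{-1}$, $s\ge0$, and let $a$ be a real vector. The spectral theorem gives

$$\operatorname{Im}\big[(\mu+\omega)(s+a^\top Ra)\big]=y\big(s+\|(Z+\mu)^{1/2}Ra\|^2\big).$$

Therefore

$$\gamma\big(s+\|(Z+\mu)^{1/2}Ra\|^2\big)\le3\,|s+a^\top Ra| .\tag{2}$$

Taking $Z=\Sigma$, $s=0$ and $y=\mu$ gives $\operatorname{df}(\mu)\le2\,\mathbb E\|S^{1/2}Qx\|^2\le6H$.

**Proof of (A).** We use the classical leave-one-out decomposition (Bai & Silverstein, 2010). Let $G_t$ be the resolvent of $\hat\Sigma-x_tx_t^\top/n$. Define

$$q=\frac{x_1^\top G_1x_1}n,\quad\nu=\frac{\|S^{1/2}G_1x_1\|^2}n,\quad\nu_0=\frac{\|S^{1/2}Qx_1\|^2}n,\quad h=\frac Hn,\quad\beta=h+\|q\|_{L^4}.$$

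Then $G-G_1=-G_1x_1x_1^\top G_1/(n(1+q))$. The hypotheses give $1/(n\gamma^2)\le h/\gamma\le c_1$.

*Step 1: one instance.* Let $\Gamma\ge1$ be minimal with $S\preceq\Gamma(\hat\Sigma-x_1x_1^\top/n+\mu)$. It is independent of $x_1$ and at most $2e^{c_1n}$. By Lemma B.1 it is at most $C$ except with probability $e^{-cn}$, where $c$ does not depend on $c_1$.

Also $|q|\le\|x_1\|^2/(ny)$, and the right side has $L^4$ norm at most $\kappa^2e^{c_1n}h$. For small $c_1$ it follows that $\|\Gamma\|_{L^4}\le C$ and $\|\Gamma q\|_{L^4}\le C\beta$.

By (2) with $s=0$ and $s=n$,

$$|1+q|\ge\gamma/3,\qquad\gamma\nu\le3\Gamma\min\{|q|,|1+q|\}\le6\Gamma|q||1+q| .$$

Consequently

$$\|\nu\|_{L^4}+\Big\|\frac\nu{1+q}\Big\|_{L^4}\le\frac{C\beta}\gamma,\qquad\|\nu_0\|_{L^4}\le\frac{3h}\gamma .\tag{3}$$

*Step 2: fluctuations.* Write $G-\mathbb EG=\sum_t(\mathbb E_t-\mathbb E_{t-1})(G-G_t)$, where $\mathbb E_t$ conditions on $x_1,\dots,x_t$. Let $x$ be an independent copy. Condition A, applied conditionally on the sample, and (3) give $\|x^\top(G-G_1)x\|_{L^4}\le C\beta/\gamma$. Also $\|S^{1/2}(G-G_1)\|_F\le\mu^{-1/2}\nu/|1+q|$. By (F2) and orthogonality of martingale differences,

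$$\|x^\top(G-\mathbb EG)x\|_{L^4}\le\frac{C\sqrt n\,\beta}\gamma,\qquad y^2\,\mathbb E\|S^{1/2}(G-\mathbb EG)\|_F^2\le C\mu n\beta^2 .\tag{4}$$

*Step 3: bias.* We have $G-Q=G(\Sigma-\hat\Sigma)Q$ and $Gx_1=G_1x_1/(1+q)$. With $\varphi=q/(1+q)$, this gives

$$\mathbb EG-Q=\mathbb E[\varphi\,G_1x_1x_1^\top]Q+\mathbb E[G-G_1]\Sigma Q .\tag{5}$$

Suppose $\beta\le\gamma$. Since $|\varphi|\le|q|+3|q|^2/\gamma$, we have $\|\varphi\|_{L^2}\le4\beta$. Taking nuclear norms of the rank-one terms in (5) and using (3),

$$\frac1n\|S^{1/2}(\mathbb EG-Q)S^{1/2}\|_*\le\mathbb E\big[|\varphi|\sqrt{\nu\nu_0}\big]+\frac{C\beta}{n\gamma^2}\le C\sqrt{c_1}\,\beta .$$

By the singular value decomposition and Condition A, $\|x^\top Bx\|_{L^4}\le C\|\Sigma^{1/2}B\Sigma^{1/2}\|_*$ for every bounded $B$. Now $q$ has the law of $x^\top G_1x/n$, and

$$G_1=Q+(\mathbb EG-Q)+(G-\mathbb EG)-(G-G_1).$$

The preceding bounds give $\beta\le2h+C\sqrt{c_1}\beta$. For small $c_1$ we have thus shown that

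$$\beta\le\gamma\quad\Longrightarrow\quad\beta\le4h\le\gamma/2 .$$

At $y=\mu$ we have $|q|\le3\Gamma\|S^{-1/2}x_1\|^2/n$. So there $\beta\le h+C\operatorname{df}(\mu)/n\le Ch\le1=\gamma$. Since $\beta$ is continuous in $y$, it follows that $\beta\le4h$ on all of $[\eta,\mu]$.

*Step 4: conclusion.* Conditionally on $G_1$, Hölder's inequality and Condition A give

$$\mathbb E_{x_1}[\varphi\,x_1x_1^\top]=\Sigma^{1/2}\Theta\Sigma^{1/2}\quad\text{with}\quad\|\Theta\|^2\le C\,\mathbb E_{x_1}|\varphi|^2 .$$

Also $\mathbb E\|S^{1/2}G_1\Sigma^{1/2}\|_F^2=n\mathbb E\nu\le Cn$. By (5) and the Cauchy–Schwarz inequality,

$$y\|S^{1/2}(\mathbb EG-Q)\|_F\le C\sqrt{n\mu}\,h+C\sqrt\mu\,h/\gamma\le C\sqrt{n\mu}\,h .$$

Together with (4) at $y=\eta$, this proves (A).

**Proof of (B).** Take $y=\eta$. Put $R=|\Sigma-\omega|^{-1/2}$ and $K=R(\hat\Sigma-\Sigma)R$. For $\lambda\ge0$,

$$\frac1{|\lambda-\omega|}\le\frac C{\lambda+\mu}+C\sum_{y'}\frac{y'}{(\lambda-\mu)^2+y'^2},$$

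where $y'$ runs over $\eta,2\eta,4\eta,\dots$ up to $\mu$. Multiply by $\lambda$ and sum over the spectrum. Each $y'$ contributes at most $CH$, by the hypothesis. So $\operatorname{Tr}(\Sigma R^2)\le CH\ln(e\mu/\eta)$, and

$$\mathbb E\|K\|_F^2\le\mathbb E\|Rx\|^4/n\le CH^2\ln^2(e\mu/\eta)/n .$$

Let $K'$ be the spectral part of $K$ with eigenvalues in $[-1/2,1/2]$. Then $K-K'$ has rank at most $4\|K\|_F^2$. The operator $\Theta=R(\Sigma-\omega)R$ is unitary, and

$$Q=R\Theta^{-1}R,\qquad G=R(\Theta+K)^{-1}R .$$

Put $G'=R(\Theta+K')^{-1}R$. Since $\|(\Theta+K')^{-1}\|\le2$ and $\|S^{1/2}R\|\|R\|\le\sqrt{3\mu}/\eta$,

$$\eta\|S^{1/2}(G'-Q)\|_F\le C\sqrt\mu\|K\|_F,\qquad\eta\|S^{1/2}G'\|\le C\sqrt\mu .$$

When (1) holds, also $\eta\|S^{1/2}G\|\le C\sqrt\mu$. As $G-G'$ has rank at most $4\|K\|_F^2$, we obtain $\mathcal R\le C\mu\|K\|_F^2$. ∎

## C. Analysis of BROM

Rotating the new features does not affect the error of the algorithm, so assume $\mathbb E\|x-z\|^2\le\varepsilon^2$. In case (A), put $L=b$ and $\ell=1$. In case (B), put $\ell=\ln^2(eN)$. Fix $\tau\in(0,1]$ and define

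$$\bar\Phi=\Phi_b+e^{-L}\operatorname{Tr}\Sigma,\qquad\rho=\sum_{j>b}\lambda_j+e^{-L}\operatorname{Tr}\Sigma,\qquad\Omega=\ell\bar\Phi+\frac{\varepsilon^2}{\tau^2}+\sum_{j>b:\,g_j<\tau}\lambda_j .$$

Since $g_j\le1$, we have $b\rho/N\le\bar\Phi$. We will show $\operatorname{err}(\hat x)\le C\Omega$. The algorithm does not depend on $\tau$, so this proves Theorem 4.1.

### C.1. Covering the spectrum by windows

Let $r(\mu)$ be the largest $r\le\mu$ such that $(\mu-r,\mu+r)$ contains fewer than $4b$ eigenvalues of $\Sigma$. The function $r$ is 1-Lipschitz. If $r(\mu)<\mu$, the corresponding closed interval contains at least $4b$ eigenvalues. Where $r(\mu)>0$, define

$$H(\mu)=\frac{202\,b\mu}{r(\mu)}+\sup_{r(\mu)/202\le y\le\mu}\|x^\top(\Sigma-\mu-iy)^{-1}x\|_{L^4}.$$

Let $\Lambda$ be the power of two with $16\rho/b\le\Lambda<32\rho/b$, and put $h_0=\sqrt{bN}$.

**Lemma C.1.** $\displaystyle\int_0^\Lambda\min\{H(\mu),h_0\}^3\,d\mu\le Ch_0^2\,\bar\Phi$.

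*Proof.* For $k\ge1$ with $l_k:=\lambda_{2kb}>0$, let $\pi_k$ be the uniform probability measure on $[l_{k+1},l_k]$, possibly a point mass. Put

$$\delta_k=1-\frac{l_{k+1}}{l_k},\qquad a_k=\sum_{2kb<j\le2(k+1)b}\psi_j^2 .$$

Under either condition, $\|a_k\|_{L^4}\le Cb$. Define $\sigma(ds)=\sum_ka_k\,s\,\pi_k(ds)$ and $\sigma'(ds)=\sum_k2b\,s\,\pi_k(ds)$.

Let $\omega=\mu+iy$ with $y\le\mu$. The function $f(s)=s/(s-\omega)$ has supremum and total variation at most $C\mu/y$, and $x^\top(\Sigma-\omega)^{-1}x=\sum_j\psi_j^2f(\lambda_j)$. Drop the first $2b$ terms, and replace $f(\lambda_j)$ by $\int f\,d\pi_k$ in block $k$. This changes the sum by at most $Cb\mu/y$ in $L^4$, and the result is $\int\sigma(ds)/(s-\omega)$. Hence

$$H(\mu)\le\mathcal C\sigma(\mu)+Cb\mu/r(\mu).$$

If $r=r(\mu)<\mu/2$, then $[\mu-r,\mu+r]$ contains $4b$ consecutive eigenvalues, and therefore some $[l_{k+1},l_k]$. Its $\sigma'$-mass is at least $b\mu$. Taking the imaginary part at $y=r$ gives $\mathcal C\sigma'(\mu)\ge b\mu/(2r)$. So in all cases

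$$H\le C(b+\mathcal C\sigma+\mathcal C\sigma').$$

The term $b$ contributes at most $Cb^3\Lambda\le Ch_0^2\bar\Phi$ to the integral.

Block $k$ of either measure has total variation at most $Cbl_k$ and density of norm at most $Cf_k$, where $f_k=b/\delta_k\le\infty$. Apply the first bound of (F4) to the blocks with $f_k>h$, and the second to the others. This gives

$$\big|\{\mathcal C\sigma+\mathcal C\sigma'>h\}\big|\le C\sum_kbl_k\min\{h^{-1},f_k^3h^{-4}\}.$$

Multiply by $3h^2$ and integrate over $0<h<h_0$. The result is at most

$$C\sum_kbl_k\min\{f_k,h_0\}^2=Ch_0^2\sum_kbl_k\min\Big\{1,\frac b{N\delta_k^2}\Big\}.$$

It remains to bound the last sum by $C\Phi_b$. If $\delta_k\le1/2$, the last $b$ indices $j$ of block $k$ satisfy $\lambda_j\ge l_k/2$ and $g_j\le\delta_k$. These blocks contribute at most $2\Phi_b$. The other blocks satisfy $l_k\le2(l_k-l_{k+1})$, so they contribute at most $8b^2l_1/N\le8\Phi_b$. ∎

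We now define the windows. A *bounded window* is a maximal half-open dyadic interval $I\subset[0,\Lambda)$ with $100|I|\le\inf_Ir$. These intervals partition $\{r>0\}\cap[0,\Lambda)$. For each one, put $\eta=|I|$, choose $\mu\in I$ with $H(\mu)\le2\inf_IH$, and put $H_I=H(\mu)$. By maximality, $100\eta\le r\le202\eta$ on $I$.

The *top window* is $I=[\Lambda,\infty)$, with $\mu=\Lambda$, $\eta=\Lambda/100$ and $H_I=Cb$ for a large enough $C$.

Every window satisfies the first two hypotheses of Lemma B.2 with $H=H_I$, and $H_I\ge b\mu/\eta$. For the top window, this follows from $\sum_j\lambda_j/|\lambda_j-\omega|\le C(b+\rho/\Lambda)$.

For $0\le s\le4$, let $I^s$ be $I$ extended by $s\eta$ at each finite end. We record two facts.

- Each $I^4$ contains fewer than $4b$ eigenvalues of $\Sigma$. For the top window the count is at most $b+2\rho/\Lambda$.
- Each point lies in at most $22$ of the sets $I^4$. Indeed, suppose $\alpha\in I^4$ for a bounded window $I$. Then $I$ has length at least $r(\alpha)/206$ and lies within distance $5r(\alpha)/96$ of $\alpha$. There are at most $21$ such disjoint intervals.

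Let $\theta=\max\{\tau,\sqrt{b/N}\}$, and let $c_0=c_0(\kappa)$ be small. Call a window *good* if

$$\text{(a) }\ \eta\ge\theta\mu/1000,\qquad\text{(b) }\ H_I\le c_0h_0,\qquad\text{(c) }\ \mu\ge e^{-L}\operatorname{Tr}\Sigma/N .$$

There are finitely many good windows. If the constant $c$ in Theorem 4.1 is small enough, the top window is good. In case (A), each good window also satisfies $H_I\mu/\eta\le H_I^2/b\le c_1N$ and $\operatorname{Tr}\Sigma/\mu\le Ne^b\le e^{c_1N}$. So Lemma B.2 applies to every good window, for every sample size $n\ge N$.

**Lemma C.2.** *The good windows satisfy $\sum_I\mu H_I^2/N\le C\bar\Phi$. The eigenvalues of $\Sigma$ that lie in no good window have sum at most $C\Omega$.*

*Proof.* For a good bounded window,

$$\frac{\mu H_I^2}N\le\frac{\eta H_I^3}{h_0^2}\le\frac8{h_0^2}\int_I\min\{H,h_0\}^3 .$$

Sum these bounds using Lemma C.1. The top window contributes at most $Cb\rho/N$. This proves the first claim.

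For the second claim, consider three cases.

First, suppose $r(\lambda_j)=0$ or $\lambda_j$ lies in a window violating (a). Then $r(\lambda_j)<\theta\lambda_j/4$, so $4b$ consecutive eigenvalues lie within that distance of $\lambda_j$. For $i=j$ or $i=j+b$, we then have $i>b$, $g_i<\theta$ and $\lambda_i\ge\lambda_j/2$. These $\lambda_j$ sum to at most $4\sum_{g_i<\theta}\lambda_i\le4\Omega$.

Second, suppose a window satisfies (a) but not (b). Its eigenvalues sum to at most

$$8b\mu\le Ch_0\eta\le Ch_0^{-2}\int_I\min\{H,h_0\}^3 .$$

Lemma C.1 bounds the total by $C\bar\Phi$.

Third, suppose $\lambda_j$ lies in a window satisfying (b) but not (c). Then $j\le3\operatorname{df}(\mu)\le18H_I\le N$ and $\lambda_j\le2e^{-L}\operatorname{Tr}\Sigma/N$. These eigenvalues sum to at most $2e^{-L}\operatorname{Tr}\Sigma$. ∎

### C.2. Leakage out of the windows

Let $\tilde X$ be the sample second-moment operator of the unobserved old features in the current stage. Let $\hat\varepsilon^2$ be the average of $\|x-z\|^2$ over that stage. By (F1),

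$$\|\tilde X^{1/2}-Y^{1/2}\|_F^2\le2\hat\varepsilon^2,\qquad\mathbb E\hat\varepsilon^2\le\varepsilon^2 .\tag{6}$$

Let $\mathcal L$ be the event that (1) holds for both $X$ and $\tilde X$, at the smallest $\mu$ of any good window. There $\operatorname{df}(\mu)\le6c_0h_0$. Lemma B.1 gives $\Pr(\mathcal L^c)\le Ce^{-L}$. In case (B), this uses $N/h_0\ge L^2/\sqrt c$.

For a window $I$ and a compact operator $Z\succeq0$, let $P_Z^s$ be the spectral projection of $Z$ on $I^s$. For $s+1/2\le s'\le4$, define

$$\Delta^{s,s'}(Z,Z')^2=\|(Z+\mu)^{1/2}P_Z^s(\mathbf I-P_{Z'}^{s'})\|_F^2+\|(Z+\mu)^{1/2}(\mathbf I-P_Z^{s'})P_{Z'}^s\|_F^2 .$$

The *leakage* of $I$ is

$$\Delta_I^2=\sum_{s=0}^3\Big(\Delta^{s,s+1}(\Sigma,X)^2+\Delta^{s,s+1}(\Sigma,Y)^2\Big).$$

**Lemma C.3.** *$\mathbb E[\sum_I\Delta_I^2;\ \mathcal L]\le C\Omega$, where the sum is over good windows.*

*Proof.* Expand in eigenpairs $(\alpha,e)$ of $Z$ and $(\alpha',e')$ of $Z'$. Then $\Delta^{s,s'}(Z,Z')^2$ is the sum of $(\alpha+\mu)\langle e,e'\rangle^2$ over pairs with one eigenvalue in $I^s$ and the other outside $I^{s'}$.

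For such a pair, $|\alpha-\alpha'|\ge\eta/2$. Moreover, one of the two eigenvalues is at most $2\mu$ and lies within $101\eta$ of $\omega=\mu+i\eta$. Therefore

$$\Big|\frac1{\alpha-\omega}-\frac1{\alpha'-\omega}\Big|\ge\frac c\eta,\qquad\big(\sqrt\alpha-\sqrt{\alpha'}\big)^2\ge c\,\frac{\eta^2}{\mu^2}(\alpha+\mu).$$

By the first inequality, $\Delta^{s,s'}(\Sigma,X)^2$ and $\Delta^{s,s'}(\Sigma,\tilde X)^2$ are at most $C$ times the corresponding $\mathcal R$ of Lemma B.2. Since $\mu/\eta\le1000\sqrt N$, Lemmas B.2 and C.2 bound their expected sums on $\mathcal L$ by $C\ell\bar\Phi$.

The second inequality, property (a), the bounded overlap of the windows and (6) give

$$\sum_I\Delta^{s,s'}(\tilde X,Y)^2\le C\hat\varepsilon^2/\tau^2 .$$

It remains to pass from $\Sigma$ to $Y$ through $\tilde X$. Insert $P_{\tilde X}^{s+1/2}$ and its complement between the two projections. On $\mathcal L$ this gives

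$$\|(\Sigma+\mu)^{1/2}P_\Sigma^s(\mathbf I-P_Y^{s+1})\|_F\le\Delta^{s,s+1/2}(\Sigma,\tilde X)+C\Delta^{s+1/2,s+1}(\tilde X,Y),$$

$$\|(\Sigma+\mu)^{1/2}(\mathbf I-P_\Sigma^{s+1})P_Y^s\|_F\le\Delta^{s+1/2,s+1}(\Sigma,\tilde X)+C\Delta^{s,s+1/2}(\tilde X,Y).$$

Squaring and summing proves the lemma. ∎

### C.3. A banded approximation of the identity

The next lemma supplies a good feasible map $T_*$. It also supplies an operator $\Xi$ that reduces each row of the regression to $O(b)$ population eigenfunctions.

**Lemma C.4.** *There are operators $T_*\in\mathcal T$ and $\Xi$, with $\|\Xi\|\le5$ and independent of the evolving stage, such that*

$$\mathbb E\big[\|(\mathbf I-T_*)\Sigma^{1/2}\|_F^2+\|(\mathbf I-\Xi)\Sigma^{1/2}\|_F^2\big]\le C\Omega .$$

*Moreover, for each $i$, the vectors $\Xi^\top\hat v_l$ with $l\sim i$ lie in the span of a set of at most $Cb$ eigenvectors $u_j$.*

*Proof.* Write $A=\Sigma^{1/2}$. Off $\mathcal L$, take $T_*=\Xi=0$, at an expected cost of $Ce^{-L}\operatorname{Tr}\Sigma$. From now on, assume $\mathcal L$.

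Let $\Pi$ project onto the $u_j$ with $j\le b$ and $\lambda_j>0$. Define

$$Z_1=\operatorname{Tr}\big((X+2\tilde X)(\mathbf I-\Pi)\big),\qquad Z=Z_1+2\hat\varepsilon^2 .$$

Both $\operatorname{Tr}(X(\mathbf I-\Pi))$ and $\operatorname{Tr}(Y(\mathbf I-\Pi))$ are at most $Z$. By the Ky Fan principle, the $2b$-th largest eigenvalues of $X$ and $Y$ are at most $Z/b$.

*Case 1: $Z>8\rho$.* Put $\mu_*=4Z/b>\Lambda$. Let $P_X$ and $P_Y$ be the spectral projections on $[\mu_*,\infty)$, each of rank less than $2b$. Take $T_*=P_XP_Y\in\mathcal T$ and $\Xi=\Pi$. Then $\|(\mathbf I-\Xi)A\|_F^2\le\rho$.

Let $R$ project onto the row space of $\Pi A(\mathbf I-P_Y)$, so that $R$ has rank at most $b$. By (1) and (6),

$$\|A(\mathbf I-P_Y)\|_F\le\sqrt\rho+C\|(\tilde X+\mu_*)^{1/2}(\mathbf I-P_Y)R\|_F\le\sqrt\rho+C\big(\sqrt{b\mu_*}+\hat\varepsilon\big)\le C\sqrt Z .$$

The same argument, with $X$ in place of both $\tilde X$ and $Y$, bounds $\|A(\mathbf I-P_X)\|_F$. Hence $\|(\mathbf I-T_*)A\|_F^2\le CZ$.

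Under either condition, $\mathbb EZ_1\le3\rho$ and $\operatorname{Var}Z_1\le C\rho^2/N$. When $Z>8\rho$,

$$Z\le2(Z-4\rho)\le4\hat\varepsilon^2+2(Z_1-\mathbb EZ_1)^2/\rho .$$

The expected cost of this case is therefore at most $C(\varepsilon^2+\rho/N)\le C\Omega$.

*Case 2: $Z\le8\rho$.* For a good window, write $P^s=P_\Sigma^s$ and $n_I=\operatorname{rank}P^2<4b$. *Keep* the top window, and keep each good bounded window with $\Delta_I^2\le\mu n_I/2$. The eigenvalues of $\Sigma$ in a discarded good window sum to at most $2\mu n_I\le4\Delta_I^2$.

For a kept bounded window and $B\in\{X,Y\}$, the definition of leakage gives

$$\frac{n_I}2\le n_I-\frac{\Delta_I^2}\mu\le\operatorname{rank}P_B^3\le\operatorname{rank}P^4+\frac{\Delta_I^2}\mu<6b .\tag{7}$$

For the top window, $\operatorname{rank}P_B^3<2b$, because $Z/b\le\Lambda/2$.

Over the kept windows, choose disjoint sets $C_I\subset I^1$ whose union is $\bigcup_II^1$. Let $C_\circ$ be the complement of this union. Write $P_B(\cdot)$ for the spectral projection of $B$ on a set, and define

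$$T_*=\sum_IP_X(C_I)P_Y(I^3),\qquad\Xi=\sum_IP_Y(C_I)P_\Sigma(I^2).$$

Both have norm at most $\sqrt{22}<5$, by bounded overlap. Each $I^3$ contains fewer than $12b$ entries of the merged list, so $T_*\in\mathcal T$.

We next bound the errors. Split $\sum_j\lambda_j\|P_B(C_\circ)u_j\|^2$ according to whether $\lambda_j$ lies in a kept window. By Lemma C.2,

$$\|P_B(C_\circ)A\|_F^2\le C\Omega+4\sum_{I\text{ good}}\Delta_I^2\qquad(B=X,Y).$$

For a kept window, $\|P_Y(C_I)(\mathbf I-P^2)A\|_F\le\Delta_I$. Also put $W=(\mathbf I-P_Y^3)P_X(C_I)$. Then

$$\|AP^2W\|_F\le\Delta_I,$$

$$\|A(\mathbf I-P^4)W\|_F\le\|A(\mathbf I-P^4)P_X^1\|_F+\|A(\mathbf I-P^4)P_Y^3\|_F\le2\Delta_I,$$

$$\|A(P^4-P^2)W\|_F\le\sqrt{2\mu}\,\big(\|(\mathbf I-P_Y^3)P^2\|_F+\|(\mathbf I-P^2)P_X^1\|_F\big)\le3\Delta_I .$$

So $\|P_X(C_I)(\mathbf I-P_Y^3)A\|_F\le6\Delta_I$. Now

$$\mathbf I-T_*=P_X(C_\circ)+\sum_IP_X(C_I)\big(\mathbf I-P_Y(I^3)\big),$$

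$$\mathbf I-\Xi=P_Y(C_\circ)+\sum_IP_Y(C_I)\big(\mathbf I-P_\Sigma(I^2)\big).$$

In each decomposition the terms have orthogonal ranges. Summing squares and applying Lemma C.3 gives the expected cost $C\Omega$.

Finally, fix $i$. Let $\alpha\le\alpha'$ be the extreme eigenvalues of $Y$ among the $l\sim i$; if there is no such $l$, there is nothing to prove. The vectors $\Xi^\top\hat v_l$ involve at most $\sum n_I$ eigenvectors of $\Sigma$, where the sum is over kept windows such that $I^3$ meets $[\alpha,\alpha']$.

At most $44$ of these sets $I^3$ contain an endpoint, and each has $n_I<4b$. The others lie inside $(\alpha,\alpha')$, which contains at most $24b$ eigenvalues of $Y$. By (7) and bounded overlap, their $n_I$ sum to at most $2\cdot22\cdot24b$. ∎

### C.4. Proof of Theorem 4.1

Condition on the previous and current stages, including their unobserved features. For a function of $(x,z)$, let $\|\cdot\|_{\mathcal D}$ be its $L^2(\mathcal D)$ norm and $\|\cdot\|_m$ its empirical $L^2$ norm on the evolving stage. Put $D=\hat T-T_*$, so that $\|D\|\le10$.

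Since $\hat T$ is a minimizer over $\mathcal T$, we have $\|Dz\|_m\le2\|T_*z-x\|_m$. Hence

$$\|D\Xi x\|_m\le2\|(\mathbf I-T_*)x\|_m+10\|(\mathbf I-\Xi)x\|_m+20\|z-x\|_m .$$

The functions on the right do not depend on the evolving stage. Lemma C.4 therefore gives $\mathbb E\|D\Xi x\|_m^2\le C\Omega$.

Each row $\hat u_i^\top D\Xi x$ is a linear combination of a fixed set of at most $Cb$ eigenfunctions $\psi_j$. Apply Lemma B.1 to the vector of these eigenfunctions. Under the assumptions on $b$, in either case,

$$\|\hat u_i^\top D\Xi x\|_{\mathcal D}^2\le C\|\hat u_i^\top D\Xi x\|_m^2$$

except with probability $Ce^{-L}/b$. On the exceptional event, use the deterministic bound

$$\|\hat u_i^\top D\Xi x\|_{\mathcal D}^2\le100\sum_{l\sim i}\|\hat v_l^\top\Xi x\|_{\mathcal D}^2 .$$

Each $l$ has at most $24b$ neighbors, so these bounds sum over $i$ to at most $Cb\operatorname{Tr}\Sigma$. It follows that

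$$\mathbb E\|D\Xi x\|_{\mathcal D}^2\le C\Omega+Ce^{-L}\operatorname{Tr}\Sigma\le C\Omega .$$

Finally,

$$\|\hat Tz-x\|_{\mathcal D}\le5\varepsilon+\|(\mathbf I-T_*)x\|_{\mathcal D}+10\|(\mathbf I-\Xi)x\|_{\mathcal D}+\|D\Xi x\|_{\mathcal D}.$$

Squaring and taking expectations gives $\operatorname{err}(\hat x)\le C\Omega$. Taking the infimum over $\tau$ proves both parts of the theorem. ∎
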